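# Rate-Optimal Principal Component Estimation of a Large Precision Matrix under Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the inverse of a large integrated covariance matrix can be estimated in the latent factor model of Aït-Sahalia and Xiu, where the residual covariance is block diagonal and volatility is an arbitrary bounded adapted process. With $d$ assets, $n$ returns and blocks of size $m=O(\sqrt d)$, the minimax rate in operator norm is $\sqrt{m\log d/n}$. The original bound is $m^3\sqrt{\log d/n}+m^4/\sqrt d$. More generally, if the spot residual eigenvalues are $O(k)$, with $k\le m$, $mk=O(d)$ and $m/d$ small, the minimax rate is $\sqrt{(m\log(ek)+k\log d)/n}$. Iterated principal component analysis attains it without knowing $k$ or the number of factors. The usual single step has an additional worst-case error of order $mk/d$.

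**Keywords:** high-frequency data, latent factor model, precision matrix, minimax rate, leverage effect, iterated PCA

## 1 Introduction

Optimal portfolio weights depend on the inverse of the covariance matrix of returns. When there are more assets than observations, this precision matrix cannot be estimated without some structure. The factor models of Ross (1976) and Chamberlain and Rothschild (1983) provide one. Intraday data allow such a model to be fitted over a short window, but volatility moves within the window and responds to past returns.

Aït-Sahalia and Xiu (2015, 2017) study this problem with latent factors and a residual covariance matrix that is block diagonal by industry. They remove the leading principal components from the realized covariance matrix and keep the diagonal blocks of the remainder. For $d$ assets, $n$ returns and blocks of size at most $m$, Theorem 4 of the 2015 version bounds the operator norm error of the inverse by

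$$O_p\big(m^3\sqrt{\log d/n}+m^4/\sqrt d\,\big).$$

This vanishes only if $m=o(d^{1/8})$ and $m^6\log d=o(n)$. Industry blocks are far larger than that.

We show that, under their assumptions, the minimax rate is $\sqrt{m\log d/n}$ whenever $m=O(\sqrt d)$. This range includes every block size allowed by their covariance and precision theorems. The rate is attained by repeating their principal component analysis (PCA) step about $\log_2 n$ times. Repetition is needed, because the worst-case error of a single step is of order $\sqrt{m\log d/n}+m^2/d$.

We also find how the rate depends on the volatility process. If the eigenvalues of the spot residual covariance are $O(k)$, with $k\le m$, $mk=O(d)$ and $m/d$ small, the minimax rate is

$$\sqrt{\frac{m\log(ek)+k\log d}{n}}.$$

For i.i.d. Gaussian data, block-by-block sample covariances have relative error $\sqrt{(m+\log d)/n}$ whatever their eigenvalues. Our lower bounds produce the dependence on $k$ from two features of continuous-time models: short bursts of volatility, and feedback from returns to volatility.

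The literature on low-rank plus sparse covariance matrices typically bounds the operator norm by $m$ times an entrywise error. This gives $m\sqrt{\log d/n}$ with observed factors in Fan, Furger, and Xiu (2016), and $m(\sqrt{\log d/n}+d^{-1/2})$ with latent factors in Fan, Liao, and Mincheva (2013), both for bounded residual eigenvalues. Fan, Wang, and Zhong (2018) and Fan and Kim (2018) sharpen the entrywise analysis of PCA. Dai, Lu, and Xiu (2019) allow noisy and asynchronous prices, Koike (2019) treats sparse residual precision matrices, and Choi and Kim (2022) treat large groups that have their own factor structure. For unrestricted blocks of size $m$, these precision bounds do not go below $m\sqrt{\log d/n}$. That is also the minimax rate for sparse matrices with unknown support (Cai and Zhou, 2012), so our gain relies on knowing the blocks, as Aït-Sahalia and Xiu assume.

The iteration itself is not new. It is a block version of iterated principal axis factoring and of the HeteroPCA algorithm of Zhang, Cai, and Wu (2022), who analyze the estimated principal subspace. Spectral bounds for realized covariance matrices are given by Christensen, Nielsen, and Podolskij (2022) and Koike (2023). For the inverse we need a bound relative to the random integrated covariance, with the correct logarithm, and we prove one in the appendix.

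Section 2 describes the model. Section 3 presents the estimator with its upper and lower bounds. Section 4 concludes, and the proofs follow in the appendix.

## 2 Model Setup and Assumptions

We work on a filtered probability space satisfying the usual conditions. We write $\|A\|$, $\|A\|_{\rm F}$, $\|A\|_{\rm MAX}$ and $\|A\|_\infty$ for the operator norm, the Frobenius norm, the largest absolute entry and the largest absolute row sum. Eigenvalues $\lambda_l(A)$ are in decreasing order, and $\pm A\preceq B$ means $-B\preceq A\preceq B$.

The $d$ log prices are observed at times $i/n$, $0\le i\le n$, and follow

$$Y_t=\beta X_t+Z_t,$$

where $X$ is an unobserved $r$-dimensional process and $\beta$ is a constant matrix. Fix $K\ge1$.

**Assumption 1.** *We have $dX_s=h_s\,ds+\eta_s\,dW_s$ and $dZ_s=f_s\,ds+\gamma_s\,dB_s$, where $(W,B)$ is a standard Brownian motion and the coefficients are progressively measurable. The entries of $\beta$, $h_s$, $f_s$, $\eta_s\eta_s^\intercal$ and $g_s=\gamma_s\gamma_s^\intercal$ are bounded by $K$.*

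The coefficients need not be smooth and may depend on past prices in any way. The integrated covariance matrix of $Y$ is the random matrix

$$\Sigma=L+\Gamma,\qquad L=\beta{\rm E}\beta^\intercal,\qquad {\rm E}=\int_0^1\eta_s\eta_s^\intercal ds,\qquad \Gamma=\int_0^1g_s\,ds .$$

**Assumption 2.** *The assets are partitioned into known blocks of size at most $m$. Almost surely, $\Gamma$ is block diagonal and $\lambda_{\min}(\Gamma)\ge1/K$.*

**Assumption 3.** *Almost surely $\lambda_{\min}({\rm E})\ge1/K$, and $\lambda_{\min}(\beta^\intercal\beta)\ge d/K$.*

The spot matrix $g_s$ need not be block diagonal. The last assumption measures its size.

**Assumption 4.** *For some $\kappa\in[1,d]$, $\|g_s\|\le K\kappa$ for all $s$.*

With $\kappa=d$, this follows from Assumption 1. We set

$$k=\min(\kappa,m),\qquad \delta_n=\sqrt{\frac{\log d}{n}},\qquad \epsilon_n=\sqrt{\frac{m\log(ek)+k\log d}{n}},\qquad \omega=1+\frac{mk}{d}.$$

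Note that $\|\Gamma\|\le Kk$ and $\sqrt k\,\delta_n\le\epsilon_n$.

The setting of Aït-Sahalia and Xiu corresponds to $\kappa=d$, so that $k=m$. They require only local boundedness. Our concentration bounds use Assumptions 1 and 4 alone, while the conditions on $\Gamma$ and ${\rm E}$ are used path by path. Setting the coefficients to zero after a localizing time therefore gives our upper bounds, as $O_p$ statements, under their assumptions.

We fix $a>0$. The positive constants $c$ and $C$ depend only on $(K,r,a)$ and may change between occurrences. We put $q=C_0m/d$, where $C_0\ge1$ is a sufficiently large constant of the same kind. The condition $m\le cd$ ensures $q\le1/2$.

## 3 Econometric Analysis

### 3.1 Identification

For a symmetric matrix $A$, let $[A]_r$ be the part of its spectral decomposition belonging to the $r$ largest eigenvalues. Let $\mathcal D(A)$ be its block-diagonal part. Given an input $S$, consider the recursion

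$$\Gamma_0=0,\qquad L_j=[S-\Gamma_{j-1}]_r,\qquad \Gamma_j=\mathcal D(S-L_j),\qquad j\ge1. \tag{1}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $m\le cd$. With input $S=\Sigma$,*

$$\|L_j-L\|_{\rm MAX}+\|\Gamma_j-\Gamma\|_{\rm MAX}\le Cq^j .$$

Both components are thus recovered exactly in the limit, for finite $d$. Identification results of this kind are known; see Saunderson et al. (2012) and Zhang, Cai, and Wu (2022). We include this one because its proof supplies the perturbation bounds used below.

### 3.2 Estimation Procedure

Let $\mathcal Y$ be the $d\times n$ matrix of increments of $Y$, and let $\widehat\Sigma=\mathcal Y\mathcal Y^\intercal$. We estimate the number of factors by an eigenvalue threshold, similar to the penalized criterion of Aït-Sahalia and Xiu:

$$\widehat r=\#\big\{l:\lambda_l(\widehat\Sigma)>(\delta_n+m/d)^{1/2}\,{\rm Tr}\,\widehat\Sigma\big\}.$$

We run (1) with input $\widehat\Sigma$ and rank $\widehat r$, denote the iterates by $\widehat L_j$ and $\widehat\Gamma_j$, and set

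$$\widehat\Sigma_j=\widehat L_j+\widehat\Gamma_j .$$

For a given rank, $\widehat\Sigma_1$ is the estimator of Aït-Sahalia and Xiu. We propose $j=\lceil\log_2n\rceil$. The procedure uses only the returns and the partition.

### 3.3 Asymptotic Theory

All bounds hold for finite $n$ and $d$. We begin with the entrywise error.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $m\le cd$ and $\delta_n\le c$. With probability at least $1-d^{-a}$, $\widehat r=r$ and, for all $j\ge1$,*

$$\|\widehat\Sigma_j-\Sigma\|_{\rm MAX}+\|\widehat\Gamma_j-\Gamma\|_{\rm MAX}\le C(\delta_n+q^j).$$

The next two theorems form our main result.

**Theorem 3.** *Suppose Assumptions 1–4 hold and $m\le cd$. With probability at least $1-d^{-a}$, for every $j\ge1$ such that $\omega\epsilon_n+kq^j\le c$, we have $\lambda_{\min}(\widehat\Sigma_j)\ge1/(2K)$ and*

$$\|\widehat\Sigma_j^{-1}-\Sigma^{-1}\|+\|\Gamma^{-1/2}\widehat\Gamma_j\Gamma^{-1/2}-I\|\le C(\omega\epsilon_n+kq^j).$$

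If $j\ge\log_2n$, then $kq^j\le k/n\le\epsilon_n^2$. The error is then $O(\epsilon_n)$ whenever $mk=O(d)$.

For the lower bounds, take a partition into $\lfloor d/m\rfloor$ blocks of size $m$ and at most one smaller block. Let $\mathcal P$ be the class of models satisfying Assumptions 1–4 with this partition.

**Theorem 4.** *Suppose $K\ge8r$, $m\le cd$ and $\epsilon_n\le c$. Then*

$$\inf_{\check\Omega}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\check\Omega-\Sigma^{-1}\|\ge c\epsilon_n\big)\ge\frac1{10},\qquad 
\inf_{\check\Sigma}\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\check\Sigma-\Sigma\|_{\rm MAX}\ge c\delta_n\big)\ge\frac12 .$$

*The infima are over all estimators, including those that know $\beta$ and observe $X$.*

The models in the proof also satisfy the additional conditions of Aït-Sahalia and Xiu: càdlàg positive-definite spot covariances, distinct eigenvalues of ${\rm E}$, and $\beta^\intercal\beta/d=I$. Two special cases of the minimax rate are:

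- With no restriction on $\|g_s\|$, it is $\sqrt{m\log d/n}$ for $m=O(\sqrt d)$.
- With $\|g_s\|$ bounded, it is $\sqrt{(m+\log d)/n}$ for all $m\le cd$.

In neither case does observing the factors improve the rate.

The term $k\log d$ arises because a portfolio can accumulate much of its variance during only $n/k$ observations. For the term $m\log(ek)$, we construct two models whose observations have exactly the same law. In the first, volatility concentrates on directions where it was already high. In the second, it concentrates on directions where returns happened to be large. Repeating this about $\log k$ times separates their integrated covariances.

Finally, the term $kq$ in Theorem 3 cannot be removed when $j=1$.

**Theorem 5.** *Suppose $r=1$, $K\ge8$ and $\epsilon_n+mk/d\le c$. There is a model in $\mathcal P$ with constant volatility such that, with probability at least $1-d^{-a}$,*

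$$\|\widehat\Sigma_1^{-1}-\Sigma^{-1}\|\ge\frac{mk}{2d}-C\epsilon_n .$$

By Theorems 3–5, the worst-case error of the single-step estimator in this setting is of order $\epsilon_n+mk/d$. When $k=m$ is a small constant multiple of $\sqrt d$, that estimator is inconsistent however fast $n$ grows, while the iterated estimator remains rate-optimal.

## 4 Conclusion

In a high-frequency factor model with known residual blocks, iterated PCA estimates the covariance matrix at the optimal entrywise rate. When $mk=O(d)$, it also estimates the precision matrix at the optimal operator norm rate, under arbitrary leverage. When $mk/d\to\infty$, our upper and lower bounds differ by a factor of order $mk/d$, and we do not know the exact rate. Jumps and microstructure noise are outside the model considered here.

## Appendix A Mathematical Proofs

Let the columns of $U$ be an orthonormal basis of the range of $\beta$, and put $P=UU^\intercal$ and $Q=I-P$. The assumptions give $\|L\|_{\rm MAX}\le C$, $\lambda_r(L)\ge d/K^2$ and $\|\Gamma\|_{\rm MAX}\le K$.

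### Appendix A.1 Proof of Theorem 1

The following lemma is deterministic.

**Lemma 1.** *Let $S=\widetilde L+\Gamma+M$, where $\widetilde L$ and $M$ are symmetric, ${\rm rank}\,\widetilde L\le r$, and $\|M\|_{\rm MAX}+\|S-\Sigma\|_{\rm MAX}\le\delta$. Suppose $\delta+m/d\le c$. In recursion (1), put $D_j=\Gamma-\Gamma_j$ and $H_j=M+D_{j-1}$, and let $U_j$ contain the $r$ leading orthonormal eigenvectors of $S-\Gamma_{j-1}$. For all $j\ge1$:*

*(i) $\|D_j\|_{\rm MAX}\le K$ and $\|D_j\|_{\rm MAX}+\|L_j-L\|_{\rm MAX}\le C(\delta+q^j)$.*

*(ii) The rows of $U_j$ have norm at most $Cd^{-1/2}$, $\lambda_r(L_j)\ge d/(2K^2)$, and*

$$\|L_j-L\|+d\|QU_j\|\le C(d\delta+\|D_{j-1}\|).$$

*(iii) If $v$ is supported on one block, then*

$$|v^\intercal D_jv|\le|v^\intercal Mv|+C\sqrt{\frac md}\,\|v\|\,\|U_j^\intercal H_jv\|+C\frac md\|v\|^2\|U_j^\intercal H_jU_j\| .$$

*Proof.* Assume inductively that $\|D_{j-1}\|_{\rm MAX}\le K$, which holds for $D_0=\Gamma$. Write $H=H_j$ and

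$$A=S-\Gamma_{j-1}=\widetilde L+H=L+(S-\Sigma)+D_{j-1}.$$

Then $\|A\|_{\rm MAX}\le C$. Since $D_{j-1}$ is block diagonal,

$$\|A-L\|\le d\delta+\|D_{j-1}\|,\qquad \|H\|\le\|H\|_\infty\le d\delta+m\|D_{j-1}\|_{\rm MAX},$$

and both bounds are at most $d/(4K^2)$.

By Weyl's inequality, the diagonal matrix $\Lambda$ of the $r$ leading eigenvalues of $A$ satisfies $\Lambda\succeq dI/(2K^2)$. The other eigenvalues are at most $\|A-L\|$ in absolute value, so $\|L_j-L\|\le2\|A-L\|$. The identities $U_j=AU_j\Lambda^{-1}$ and $QU_j=Q(A-L)U_j\Lambda^{-1}$ give the rest of (ii).

Put $T=HU_j$ and $T_0=U_j^\intercal HU_j$. We have $U_j^\intercal\widetilde LU_j=\Lambda-T_0\succeq dI/(4K^2)$. As ${\rm rank}\,\widetilde L\le r$, it follows that $\widetilde L=\widetilde LU_j(\Lambda-T_0)^{-1}U_j^\intercal\widetilde L$. With $Q_j=I-U_jU_j^\intercal$, we also have $L_j=A-Q_jAQ_j$ and $Q_j\widetilde LU_j=-Q_jT$. Therefore

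$$L_j-\widetilde L=U_jT^\intercal+TU_j^\intercal-U_jT_0U_j^\intercal-(T-U_jT_0)(\Lambda-T_0)^{-1}(T-U_jT_0)^\intercal. \tag{A.1}$$

The rows of $T$ have norm at most $Cd^{-1/2}\|H\|_\infty$, and $\|T_0\|\le\|H\|_\infty\le d$. Thus $\|L_j-\widetilde L\|_{\rm MAX}\le C\|H\|_\infty/d$. Since $\|\widetilde L-L\|_{\rm MAX}\le\delta$ and

$$D_j=\mathcal D(L_j-\widetilde L-M), \tag{A.2}$$

we obtain $\|D_j\|_{\rm MAX}+\|L_j-L\|_{\rm MAX}\le C\delta+q\|D_{j-1}\|_{\rm MAX}$. This closes the induction and proves (i).

For $v$ supported on a block, the row bounds give $\|U_j^\intercal v\|+\|T^\intercal v\|/d\le C\sqrt{m/d}\,\|v\|$. Substituting this and $\|T_0\|\le d$ into (A.1) and (A.2) proves (iii). □

*Proof of Theorem 1.* Apply Lemma 1(i) with $\widetilde L=L$, $M=0$ and $\delta=0$. □

### Appendix A.2 Proof of Theorem 2

We need a relative error bound for realized covariance. Its proof combines four known devices:

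- trace exponential supermartingales (Tropp, 2011; Maître, 2025);
- lifting to symmetric tensors, used for a different purpose by Hastings (2020);
- a martingale ratio inequality of the type in Kikuchi (1991);
- Föllmer's drift representation of a change of measure (see Lehec, 2013).

Notation in the lemma and its proof is local.

**Lemma 2.** *Let $dV_s=b_sds+\sigma_sdB_s$ in $\mathbb R^p$, with progressively measurable coefficients, and put $\pi_s=\sigma_s\sigma_s^\intercal$. Suppose $\|b_s\|^2\le p$, ${\rm Tr}\,\pi_s\le p$ and $\|\pi_s\|\le k$, where $1\le k\le p$. Let $\Pi=\int_0^1\pi_sds$, and let $\widehat\Pi$ be the realized covariance from $n$ equally spaced increments. There are absolute constants $c,C$ such that, if $x>0$ and $\epsilon=\sqrt{(p\log(ek)+kx)/n}\le c$, then with probability at least $1-e^{-x}$,*

$$\pm(\widehat\Pi-\Pi)\preceq C\epsilon(\Pi+I).$$

*Proof.* Put $\rho=\sqrt{p\log(ek)/n}\le1/300$ and $\theta=\rho n/p$, so that $\log(ek)=\rho\theta$. Steps 1 and 2 show that, when $b=0$,

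$$\mathbb P\big(\pm(\widehat\Pi-\Pi)\preceq300\rho(\Pi+I)\big)\ge3/4. \tag{A.3}$$

*Step 1: $b=0$ and $k^2\le p$.* For $s\in((i-1)/n,i/n]$, let $z_s=V_s-V_{(i-1)/n}$ and $w_s=i-ns$. For $\phi\in\{1,-1,w\}$, define

$$M^\phi=\sum_\alpha\int_0^1A_{\alpha,s}\,dB_{\alpha,s},\qquad A_{\alpha}=\phi\,(z\sigma_\alpha^\intercal+\sigma_\alpha z^\intercal),$$

where $\sigma_\alpha$ are the columns of $\sigma$. Itô's formula, applied to $zz^\intercal$ and $wzz^\intercal$ on each interval, gives

$$\widehat\Pi-\Pi=M^1,\qquad J:=n\int_0^1z_sz_s^\intercal ds=\int_0^1w_s\pi_sds+M^w\preceq\Pi+M^w. \tag{A.4}$$

Let $N=\lceil p/k\rceil$. Let $\mathcal L(A)$ be the sum of the $N$ operators $I\otimes\cdots\otimes A\otimes\cdots\otimes I$, restricted to the symmetric tensors of order $N$. This space has dimension $\binom{p+N-1}{N}\le(2ek)^N$. Consider

$$G_t=\theta\sum_\alpha\int_0^t\mathcal L(A_\alpha)\,dB_\alpha-\frac{\theta^2}2\sum_\alpha\int_0^t\mathcal L(A_\alpha)^2ds .$$

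The second derivative of ${\rm Tr}\,e^G$ in a symmetric direction $H$ is $\int_0^1{\rm Tr}(e^{uG}He^{(1-u)G}H)\,du$. This is at most ${\rm Tr}(e^GH^2)$, by the arithmetic-geometric mean inequality in an eigenbasis of $G$. Hence ${\rm Tr}\,e^{G_t}$ is a nonnegative supermartingale. With probability at least $15/16$,

$$\lambda_{\max}(G_1)\le N\log(2ek)+\log16\le5N\rho\theta .$$

For a unit vector $v$, we have $\|\mathcal L(A)v^{\otimes N}\|^2=N\|Av\|^2+N(N-1)(v^\intercal Av)^2$. Evaluating the quadratic form of $G_1$ at $v^{\otimes N}$ gives, for all unit $v$ simultaneously,

$$\begin{aligned}v^\intercal M^\phi v&\le5\rho+\frac\theta2\int_0^1\sum_\alpha\big(\|A_\alpha v\|^2+(N-1)(v^\intercal A_\alpha v)^2\big)ds\\&\le5\rho+\theta\int_0^1\big(\|z\|^2v^\intercal\pi v+3p(v^\intercal z)^2\big)ds,\end{aligned}$$

where we used $(N-1)k\le p$.

Within an interval, $\|z_s\|^2\le p/n+\mu_s$, where $\mu=2\int z^\intercal dV$ and $\mathbb E\mu_s^2\le2kp/n^2$. The inequality $(\mu-t)_+\le\mu^2/(4t)$ yields $\mathbb E(\|z_s\|^2-2p/n)_+\le k/(2n)$. Since $k^2\le p$, Markov's inequality gives

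$$k\int_0^1(\|z_s\|^2-2p/n)_+ds\le8p/n$$

with probability at least $15/16$. So, with probability at least $3/4$, all three choices of $\phi$ satisfy

$$M^\phi\preceq\rho(2\Pi+3J+13I).$$

Taking $\phi=w$ in (A.4) gives $3J\preceq8\Pi+13I$. Taking $\phi=\pm1$ then proves (A.3).

*Step 2: $b=0$ and $k^2>p$.* We use two inequalities. First, let $y$ be the terminal value of a continuous scalar martingale that starts at zero and has bounded quadratic variation $v$. With $0/0=0$,

$$\mathbb E\big[y^2e^{y^2/(8v)}\big]\le9\,\mathbb Ev. \tag{A.5}$$

Indeed, with $R=y^2/v$, the function $F(y,v)=ve^{R/4}$ satisfies $F_v+F_{yy}/2=e^{R/4}(5/4-R/8)\le3$. Apply Itô's formula to $F(y,v+\varepsilon)$ and let $\varepsilon\downarrow0$. Fatou's lemma gives $\mathbb E[ve^{R/4}]\le3\mathbb Ev$, and $Re^{R/8}\le3e^{R/4}$ gives (A.5). The same proof applies conditionally on the initial $\sigma$-field.

Second, let $e^A={\rm diag}(x_1,\dots,x_p)$, $y\in\mathbb R^p$ and $v_l\ge0$. Assume $\sum_lv_l\le p/n$, and $y_l=0$ whenever $v_l=0$. Put $R_l=y_l^2/v_l$ and $\Upsilon=\sum_lx_ly_l^2e^{R_l/8}$. Then

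$${\rm Tr}\,e^{A\pm2\theta yy^\intercal}\le{\rm Tr}\,e^A\pm2\theta y^\intercal e^Ay+64\rho\theta\,\Upsilon. \tag{A.6}$$

To see this, use the Dyson expansion

$${\rm Tr}\,e^{A+tyy^\intercal}={\rm Tr}\,e^A+\sum_{j\ge1}\frac{t^j}j\sum_{l_1,\dots,l_j}\prod_{i=1}^j y_{l_i}^2\int\prod_{i=1}^j x_{l_i}^{s_i}\,ds_1\cdots ds_{j-1},$$

where the integral is over $s_i\ge0$ with $\sum_i s_i=1$. For a tuple with all $y_{l_i}\ne0$, let $i_0$ maximize $x_{l_i}e^{R_{l_i}/8}$. The integrand is at most this maximum times $\prod_{i\ne i_0}e^{-s_iR_{l_i}/8}$. Integrating each $s_i$, $i\ne i_0$, over $(0,\infty)$ bounds the contribution of the tuple by

$$x_{l_{i_0}}y_{l_{i_0}}^2e^{R_{l_{i_0}}/8}\prod_{i\ne i_0}8v_{l_i}.$$

Summing over $i_0$ and over tuples bounds the $j$th term in absolute value by $|t|^j(8p/n)^{j-1}\Upsilon$. For $|t|=2\theta$, the sum over $j\ge2$ is at most $64\rho\theta\Upsilon$. This proves (A.6).

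Now let $\zeta_i$ be the $i$th increment of $V$, and let $\Pi_i$ be the integral of $\pi$ over the same interval. Fix a sign, and set $A_0=0$ and

$$A_i=A_{i-1}\pm\theta(\zeta_i\zeta_i^\intercal-\Pi_i)-300\rho\theta\,\Pi_i .$$

Write $A=A_{i-1}$ and $H=-2\theta(\pm1+300\rho)\Pi_i$. By convexity,

$${\rm Tr}\,e^{A_i}\le\tfrac12{\rm Tr}\,e^{A\pm2\theta \zeta_i\zeta_i^\intercal}+\tfrac12{\rm Tr}\,e^{A+H}.$$

For the first term, apply (A.6) and (A.5) in an eigenbasis of $A$, with $v_l$ the diagonal entries of $\Pi_i$. This basis is known at the start of the interval. For the second term, $\|H\|\le4\rho\le1$, so $e^H\preceq I+H+16\rho\theta\Pi_i$, and we apply the Golden–Thompson inequality. Writing $\mathbb E_{i-1}$ for conditional expectation at time $(i-1)/n$, we get

$$\mathbb E_{i-1}{\rm Tr}\,e^{A_i}\le{\rm Tr}\,e^A+(288+8-300)\rho\theta\,\mathbb E_{i-1}{\rm Tr}(e^A\Pi_i)\le{\rm Tr}\,e^A .$$

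For each sign, therefore, $\lambda_{\max}(A_n)\le\log(8p)\le3\rho\theta$ with probability at least $7/8$. This proves (A.3).

*Step 3: drift and high probability.* Let $\mathcal E$ be the event that the conclusion fails, for a large absolute constant $C$. Suppose $\mathbb P(\mathcal E)>e^{-x}$, and define

$$\frac{d\mathbb Q}{d\mathbb P}=\frac12+\frac{1_{\mathcal E}}{2\mathbb P(\mathcal E)}\in[1/2,e^x].$$

Then $\mathbb Q(\mathcal E)\ge1/2$. The density process is bounded above and away from zero. By the Kunita–Watanabe decomposition and Girsanov's theorem, there is a square-integrable process $u$ such that $B'=B-\int u\,ds$ is a $\mathbb Q$-Brownian motion. The stochastic exponential $\xi$ of $\int u^\intercal dB$ satisfies $\mathbb E_{\mathbb Q}\xi_1\le e^x\mathbb E_{\mathbb P}\xi_1\le e^x$. By Jensen's inequality,

$$\tfrac12\mathbb E_{\mathbb Q}\int_0^1\|u_s\|^2ds=\mathbb E_{\mathbb Q}\log\xi_1\le x .$$

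Under $\mathbb Q$, (A.3) applies to $V'=\int\sigma\,dB'$, which has the same $\Pi$. With $\mathbb Q$-probability at least $5/8$, that bound holds and $\int\|u\|^2ds\le16x$. On this event, the increment matrices of $V$ and $V'$ differ by a matrix $\mathcal A$ with

$$\|\mathcal A\|^2\le\frac1n\int_0^1\|b+\sigma u\|^2ds\le32\epsilon^2 .$$

The realized covariance $\widehat\Pi'$ of $V'$ satisfies $\widehat\Pi'\preceq2\Pi+I$ there, and

$$\pm(\widehat\Pi-\widehat\Pi')\preceq\|\mathcal A\|(\widehat\Pi'+I)+\|\mathcal A\|^2I .$$

The conclusion of the lemma thus holds on this event. Hence $\mathbb Q(\mathcal E)\le3/8$, a contradiction. □

*Proof of Theorem 2.* Let $\mathcal X$ and $\mathcal Z$ be the increment matrices of $X$ and $Z$. Apply Lemma 2 to each pair of coordinates of $(X,Z)/K$, with $p=k=2$ and $x=C\log d$. With probability at least $1-d^{-a}/2$,

$$\|\mathcal X\mathcal X^\intercal-{\rm E}\|_{\rm MAX}+\|\mathcal Z\mathcal X^\intercal\|_{\rm MAX}+\|\mathcal Z\mathcal Z^\intercal-\Gamma\|_{\rm MAX}\le C\delta_n .$$

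On this event, $\mathcal X\mathcal X^\intercal\succeq I/(2K)$ and $\widehat\Sigma=\widetilde L+\Gamma+M$, where

$$\widetilde L=\mathcal Y\mathcal X^\intercal(\mathcal X\mathcal X^\intercal)^{-1}\mathcal X\mathcal Y^\intercal,\qquad M=\mathcal Z\mathcal Z^\intercal-\Gamma-\mathcal Z\mathcal X^\intercal(\mathcal X\mathcal X^\intercal)^{-1}\mathcal X\mathcal Z^\intercal. \tag{A.7}$$

Lemma 1 applies with $\delta=C\delta_n$. Weyl's inequality gives $\lambda_r(\widehat\Sigma)\ge d/(2K^2)$ and $\lambda_{r+1}(\widehat\Sigma)\le Cd(\delta_n+m/d)$. Since $d/(2K)\le{\rm Tr}\,\widehat\Sigma\le Cd$, we have $\widehat r=r$ when $\delta_n+m/d$ is small enough. Lemma 1(i) finishes the proof. □

### Appendix A.3 Proof of Theorem 3

Merge the blocks into at most $d/m$ groups, each of size between $m$ and $3m$. Write $w_G$ for the restriction of $w$ to a group $G$, padded with zeros, and put $|w|_\Gamma=(w^\intercal\Gamma w)^{1/2}$. Define

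$$\nu(w)=\inf\Big\{\sum_G|w'_G|_\Gamma+\sqrt{d\omega/m}\,\|u\|:\ w=w'+Uu\Big\}.$$

**Lemma 3.** *Suppose Assumptions 1–4 hold and $\epsilon_n\le c$. With probability at least $1-d^{-a}$, the event in the proof of Theorem 2 occurs and the matrix $M$ in (A.7) satisfies*

$$|w^\intercal M\widetilde w|\le C\epsilon_n\,\nu(w)\,\nu(\widetilde w)\qquad\text{for all }w,\widetilde w\in\mathbb R^d .$$

*Proof.* For each pair of groups, consider $V=(Z_{G\cup G'},\sqrt{m/d}\,U^\intercal Z,X)$. Its dimension, squared drift norm and spot trace are at most $Cm$. Its spot covariance has norm at most $Ck$, because the first component contributes at most $K\min(6m,\kappa)$ and the second at most $K\kappa m/d\le Kk$.

Rescale $V$ by a constant, pad it with zeros, and apply Lemma 2 with $p=6m+2r$ and $x=C\log d$. With probability at least $1-d^{-a}/2$, for all pairs of groups and all $y,\widetilde y$,

$$|y^\intercal(\widehat\Pi-\Pi)\widetilde y|\le C\epsilon_n\|(\Pi+I)^{1/2}y\|\,\|(\Pi+I)^{1/2}\widetilde y\| .$$

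If $w$ is supported on $G$, then $w^\intercal Z=y^\intercal V$ with $y^\intercal(\Pi+I)y\le(1+K)|w|_\Gamma^2$. If $w=Uu$, the same representation holds with

$$y^\intercal(\Pi+I)y\le(Kk+d/m)\|u\|^2\le K(d\omega/m)\|u\|^2.$$

Bilinearity and $[X,Z]=0$ now give, for arbitrary $w$ and $\widetilde w$,

$$|w^\intercal(\mathcal Z\mathcal Z^\intercal-\Gamma)\widetilde w|\le C\epsilon_n\nu(w)\nu(\widetilde w),\qquad\|\mathcal X\mathcal Z^\intercal w\|\le C\epsilon_n\nu(w).$$

Substitution in (A.7) proves the lemma. □

*Proof of Theorem 3.* We work on the event of Lemma 3 and use the notation of Lemma 1. Since $\|D_{j-1}\|\le Km$, Lemma 1(ii) gives

$$\sqrt k\,\|QU_j\|\le C\sqrt k(\delta_n+m/d)\le C\sqrt\omega.$$

Also $\sum_G|w_G|_\Gamma\le\sqrt{Kkd/m}\,\|w\|$ for every $w$. Splitting $U_ju=QU_ju+PU_ju$ therefore gives

$$\nu(U_ju)\le C\sqrt{d\omega/m}\,\|u\|. \tag{A.8}$$

Let $v$ be supported on one block. Then $\nu(v)\le|v|_\Gamma$, and $D_{j-1}v$ is supported on the same block. By Lemma 3, (A.8) and the row bound on $U_j$,

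$$\begin{aligned}\|U_j^\intercal H_jv\|&\le C\epsilon_n\sqrt{d\omega/m}\,|v|_\Gamma+C\sqrt{m/d}\,\|D_{j-1}\|\|v\|,\\ \|U_j^\intercal H_jU_j\|&\le C\epsilon_nd\omega/m+\|D_{j-1}\| .\end{aligned}$$

Insert these bounds in Lemma 1(iii). As $D_j$ and $\Gamma$ are block diagonal,

$$\pm D_j\preceq C\epsilon_n(\Gamma+\omega I)+q\|D_{j-1}\|I. \tag{A.9}$$

Since $\|D_0\|=\|\Gamma\|\le Kk$ and $\omega\le2k$, induction gives $\|D_j\|\le Ck(\epsilon_n+q^j)$ for all $j\ge0$. Substituting this back in (A.9), and using $qk\le C\omega$ and $I\preceq K\Gamma$, we get

$$\|\Gamma^{-1/2}D_j\Gamma^{-1/2}\|\le C(\omega\epsilon_n+kq^j). \tag{A.10}$$

For the indices $j$ in the theorem, this implies $\Gamma/2\preceq\widehat\Gamma_j\preceq2\Gamma$, and hence $\widehat\Sigma_j\succeq I/(2K)$.

Put $\Omega=\Sigma^{-1}$ and $\widehat\Omega=\widehat\Sigma_j^{-1}$. Then

$$\widehat\Omega-\Omega=\widehat\Omega D_j\Omega+\widehat\Omega(L-\widehat L_j)\Omega .$$

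We have $\Omega\Gamma\Omega\preceq\Omega\preceq KI$ and $\widehat\Omega\Gamma\widehat\Omega\preceq2\widehat\Omega\preceq4KI$. So the norm of the first term is at most $2K$ times the left side of (A.10).

For the second term, $L\Omega=I-\Gamma\Omega$ and $\|\Gamma\Omega\|\le\|\Gamma\|^{1/2}\|\Gamma^{1/2}\Omega\|\le K\sqrt k$. Hence $\|P\Omega\|\le C\sqrt k/d$. In the same way, $\|\widehat\Omega P_j\|\le C\sqrt k/d$, where $P_j=U_jU_j^\intercal$. Since $Q_j(L-\widehat L_j)Q=0$,

$$L-\widehat L_j=P_j(L-\widehat L_j)+Q_j(L-\widehat L_j)P.$$

Lemma 1(ii) now gives

$$\|\widehat\Omega(L-\widehat L_j)\Omega\|\le C\frac{\sqrt k}{d}\big(d\delta_n+k\epsilon_n+kq^{j-1}\big)\le C(\omega\epsilon_n+kq^j),$$

using $\sqrt k\,\delta_n\le\epsilon_n$ and $\sqrt k\le m$. □

### Appendix A.4 Proof of Theorem 4

All models below have zero drift. The factor $X$ is a Brownian motion with covariance ${\rm diag}(1,\dots,r)$, independent of everything else. Call the first $\lfloor d/(2m)\rfloor$ blocks *free*. The columns of $\beta$ are multiples of the indicators of $r$ disjoint sets of size $\lfloor d/(2r)\rfloor$ outside the free blocks, scaled so that $\beta^\intercal\beta=dI$. Unless stated otherwise, $g_s$ is the identity. On a free block, $\Sigma^{-1}$ equals $\Gamma^{-1}$.

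It suffices to prove lower bounds of orders $\sqrt{k\log d/n}$ and $\sqrt{m\log(ek)/n}$ separately.

*Step 1: bursts.* Let $h$ be the power of two in $(k/2,k]$. In each free block, take $\lfloor m/h\rfloor$ disjoint sets of size $h$. On each set, choose an orthonormal Hadamard basis, whose entries are $\pm h^{-1/2}$. This gives $N\ge d/8$ orthonormal vectors in total.

Take $h$ disjoint time windows of $n'=\lfloor n/h\rfloor$ sampling intervals each. In the reference model, during window $l$, add $huu^\intercal$ to $g_s$ for the $l$th vector $u$ of every basis. In alternative $u$, multiply the addition for that one vector by $1+\theta$, where $\theta^2=h\log N/n\le1$. All these models satisfy $\|g_s\|_{\rm MAX}\le3$ and $I\preceq g_s\preceq3kI$, so they belong to $\mathcal P$.

Put $\lambda=hn'/n\in[1/2,1]$. The vector $u$ is an eigenvector of $\Sigma$, with eigenvalue $1+\lambda(1+\theta)$ under alternative $u$ and $1+\lambda$ under every other alternative. The precision matrices are therefore at least $\theta/12$ apart.

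The Kullback–Leibler divergence of the observations under each alternative from the reference is at most $n'\theta^2/4\le(\log N)/4$. For $N\ge16$, Fano's inequality shows that every estimator has error at least $\theta/24$, with probability at least $1/2$, under some alternative. This is the first bound. Taking $h=1$ gives the entrywise statement.

*Step 2: two models with the same observations.* If $m$ is bounded by an absolute constant, Step 1 suffices. So assume $m$ is large. Let $p$ be the power of two in $(m/2,m]$, and work on $p$ coordinates of one free block. Set

$$J=1+\lfloor\tfrac12\log_2k\rfloor,\qquad p_j=2^{1-j}p,\qquad n_j=2^{J-j}\Big\lfloor\frac n{J2^J}\Big\rfloor,\qquad\theta^2=\frac{c_1Jp}n,$$

where $c_1$ is a small absolute constant. The condition $\epsilon_n\le c$ ensures $n\ge J2^J$ and $\theta\le1/2$. We have $\sum_{j\le J}n_j\le n$. The number $w=2^{j-1}n_j/n$ does not depend on $j$, and $wJ\in[1/4,1/2]$.

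We run $J$ consecutive stages, starting with $P_1=I_p$. At the beginning of stage $j$ we have a projection $P_j$ of rank $p_j$. Using fresh randomness, draw $\Theta_j$ uniformly among the symmetric matrices with $\Theta_j^2=P_j$ and ${\rm Tr}\,\Theta_j=0$. For the next $n_j$ sampling intervals, let

$$g_s=I+2^{j-1}(P_j+\theta\Theta_j).$$

At the end of the stage, put $P_{j+1}=(P_j+\Theta'_j)/2$, where:

- in Model I, $\Theta_j'=\Theta_j$;
- in Model II, $\Theta_j'$ is a fresh draw from the posterior distribution of $\Theta_j$, given $P_j$ and the increments of stage $j$.

Both volatility processes are adapted. Given the earlier increments and projections, the pair consisting of $\Theta_j'$ and the stage-$j$ increments has the same law in both models. This is Bayes' rule, known in this form as the Nishimori identity (see Lelarge and Miolane, 2019). By induction, the observations and $(P_1,\dots,P_{J+1})$ have the same joint law in the two models.

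We have $I\preceq g_s\preceq3kI$. Let $F$ be the event that all diagonal entries of $2^{j-1}P_j$ are at most $4$ for all $j\le J$. On $F$, $\|g_s\|_{\rm MAX}\le7$.

Each $P_j$ is a uniformly distributed projection. By Lemma 2.2 of Dasgupta and Gupta (2003), a given diagonal entry of $P_j$ exceeds $4p_j/p$ with probability at most $\exp\{p_j(\log4-3)/2\}$. Since $p_J\ge\sqrt m/2$, we get $\mathbb P(F^c)\le1/40$ for large $m$. Modify each model by setting $g_s=I$ from the first stage at which the diagonal condition fails. The modified models belong to $\mathcal P$ and agree with the original ones on $F$.

*Step 3: separation.* In the original models, the integrated covariance on the $p$ coordinates is $\Gamma_*=I+w\sum_{j\le J}(P_j+\theta\Theta_j)\preceq2I$. Define

$$T=\frac{{\rm Tr}(P_{J+1}\Gamma_*)}{p_{J+1}}=1+wJ(1+\theta\bar\tau),\qquad\bar\tau=\frac1J\sum_{j\le J}\tau_j,\qquad\tau_j=\frac{{\rm Tr}(P_{J+1}\Theta_j)}{p_{J+1}}\in[-1,1].$$

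In Model I, $\bar\tau=1$. In Model II, the conditional mean of $P_{J+1}/p_{J+1}$, given everything drawn through stage $j$, is $P_{j+1}/p_{j+1}$. Writing $\bar\Theta_j$ for the posterior mean of $\Theta_j$, we obtain

$$\mathbb E\tau_j=\frac{\mathbb E\,{\rm Tr}(\Theta_j'\Theta_j)}{p_j}=\frac{\mathbb E\|\bar\Theta_j\|_{\rm F}^2}{p_j}.$$

Haar measure on $SO(l)$, $l\ge3$, satisfies a logarithmic Sobolev inequality with constant $O(1/l)$ (Meckes, 2019, Chapter 5). Consequently, a function $\varphi$ that is $b$-Lipschitz in the Frobenius norm satisfies $\log\mathbb Ee^{\varphi-\mathbb E\varphi}\le Cb^2/l$, with $C$ absolute. Given $P_j$, it follows that $\log\mathbb Ee^{{\rm Tr}(A\Theta_j)}\le C\|A\|_{\rm F}^2/p_j$ for every symmetric $A$.

Let ${\rm KL}_j$ be the divergence of the posterior from the prior. The entropy inequality gives ${\rm Tr}(A\bar\Theta_j)\le{\rm KL}_j+C\|A\|_{\rm F}^2/p_j$. Optimizing over $A$ yields $\|\bar\Theta_j\|_{\rm F}^2\le4C\,{\rm KL}_j/p_j$.

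Now $\mathbb E\,{\rm KL}_j$ is the mutual information between $\Theta_j$ and the stage-$j$ increments, given $P_j$. It is at most the average divergence of the law of these increments, given $\Theta_j$, from the Gaussian law with $\theta=0$. Hence

$$\mathbb E\,{\rm KL}_j\le n_jp_j\theta^2/2\le c_1p_j^2/4 .$$

For small $c_1$, this gives $\mathbb E\bar\tau\le1/8$. Markov's inequality applied to $1+\bar\tau$ shows that $\bar\tau\le1/2$ with probability at least $1/4$ in Model II.

Suppose an estimator has error less than $\theta/128$ with probability at least $1-\alpha$ in both modified models. When its error is this small, the inverse of its $p\times p$ submatrix is at distance less than $\theta/16$ from $\Gamma_*$. Substituting this inverse for $\Gamma_*$ gives a statistic $\widehat T$ with $|\widehat T-T|<wJ\theta/4$. Set $\widehat T=0$ if the submatrix is singular.

The event $\{\widehat T>1+wJ(1+3\theta/4)\}$ depends only on the observations and $P_{J+1}$, so it has the same probability in the two original models. That probability is at least $1-\alpha-1/40$ in Model I and at most $3/4+\alpha+1/40$ in Model II. Thus $\alpha\ge1/10$. Since $\theta\ge c\sqrt{m\log(ek)/n}$, the proof is complete. □

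### Appendix A.5 Proof of Theorem 5

Take zero drifts, $\beta=\mathbf 1$, ${\rm E}=1$ and $g_s=\Gamma$. Let $\Gamma$ be the identity on the first two blocks and on the incomplete block, if there is one. On every other block, let it be $I+(4k/m)\mathbf 1\mathbf 1^\intercal$. This model belongs to $\mathcal P$. We work on the event of Lemma 3 and write $u=U_1$.

By Lemma 1(i), $\|\widehat L_1-\mathbf 1\mathbf 1^\intercal\|_{\rm MAX}\le1/7$. So every entry of $uu^\intercal=\widehat L_1/{\rm Tr}\,\widehat L_1$ is at least $3/(4d)$. Let $v_1$ and $v_2$ be the normalized indicators of the first two blocks, and put $\alpha_i=u^\intercal v_i$. For $d\ge9m$,

$$\frac{3m}{4d}\le\alpha_i^2\le\frac{Cm}d,\qquad u^\intercal\Gamma u\ge1+3k\big(\lfloor d/m\rfloor-2\big)\frac md\ge1+2k .$$

Use (A.1) and (A.2) with $H_1=\Gamma+M$. The last term of (A.1) makes a nonpositive contribution to a quadratic form. The other terms involving $M$ contribute at most $C\epsilon_n$, by Lemma 3 and (A.8). Since $\Gamma v_i=v_i$,

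$$v_i^\intercal D_1v_i\le2\alpha_i^2-\alpha_i^2u^\intercal\Gamma u+C\epsilon_n\le-\frac{3mk}{4d}+C\epsilon_n .$$

Let $w=(v_1-v_2)/\sqrt2$, so that $\Sigma w=w$. Let $D$ be the restriction of $D_1$ to the first two blocks. There $\widehat\Gamma_1=I-D$, and (A.10) gives $\|D\|\le C(\epsilon_n+mk/d)\le1/2$. Since $\widehat\Sigma_1\succeq\widehat\Gamma_1\succ0$,

$$w^\intercal\widehat\Sigma_1^{-1}w\le w^\intercal(I-D)^{-1}w\le1+w^\intercal Dw+2\|D\|^2\le1-\frac{mk}{2d}+C\epsilon_n ,$$

provided $\epsilon_n+mk/d$ is small enough. As $w^\intercal\Sigma^{-1}w=1$, the theorem follows. □
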